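\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\W{{\mathbb W}}
\def\BB{{\mathbb B}}
\def\CC{{\mathcal C}}
\def\LL{{\mathcal L}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[The self-consistent field iteration for convex potentials]{Convergence of the Hartree self-consistent field iteration for convex potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Hartree approximation replaces the ground state or thermal state of a Schr\"odinger operator by the best product state. It is the quantum form of mean field variational inference, and its standard algorithm, the self-consistent field iteration, is the quantum form of Coordinate Ascent Variational Inference (CAVI). We prove that for every convex confining potential of polynomial growth, and at every temperature including zero, there is exactly one self-consistent product state. The undamped sequential iteration converges to it exponentially fast from any initialization. The coupling may be arbitrarily strong, and the potential need not be smooth or strictly convex. For $d$ blocks and condition number $\kappa$, we show that $O(\kappa^2\log^2 d)$ sweeps halve the error, uniformly in Planck's constant and the temperature, and that the order $\log^2 d$ in the contraction factor is optimal. The proofs rest on a transport inequality for the quantum kinetic free energy, which substitutes for the displacement convexity of entropy.
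\end{abstract}

\maketitle

\section{Introduction}

Mean field methods approximate an interacting system by one with independent parts. For a Schr\"odinger operator $H=-\frac{\hbar^2}{2}\Delta+V$ whose variables are split into $d$ blocks, this leads to the \emph{Hartree problem}
\begin{equation}\label{hartree}
\inf\big\{\langle \Psi,H\Psi\rangle : \Psi=u^1\otimes\cdots\otimes u^d,\ \|u^i\|_{L^2}=1\big\}.
\end{equation}
The usual algorithm is the \emph{self-consistent field} (SCF) iteration, which goes back to Hartree \cite{Hartree}. One averages $V$ over all blocks but the $i$th, replaces $u^i$ by the ground state in the averaged potential, and moves to the next block. For coupled oscillators this is the vibrational SCF method of molecular spectroscopy \cite{Bowman}. Problem \eqref{hartree} is not convex. In general it has several self-consistent solutions, and the iteration need not find the best one.

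The classical counterpart of \eqref{hartree} is mean field variational inference (MFVI), the search for the product measure closest in relative entropy to a density proportional to $e^{-V}$. There the SCF iteration becomes Coordinate Ascent Variational Inference (CAVI). Arnese and Lacker \cite{AL} observed that MFVI is displacement convex when $V$ is convex. They deduced that CAVI converges, at an exponential rate if $V$ is also strongly convex and smooth. Their argument depends on the displacement convexity of entropy. In \eqref{hartree} the place of entropy is taken by the kinetic energy, a multiple of the Fisher information, which lacks this property (cf.\ \cite{CS}).

We show that convexity of $V$ nevertheless makes the quantum problem globally solvable by the SCF iteration, at all temperatures. Moreover, exponential convergence requires neither smoothness nor strong convexity. When these do hold we obtain an explicit rate, and in the classical case it improves the dependence on $d$ in \cite{AL} from $d$ to $\log^2d$.

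\subsection{Setting and main results}

Write $x=(x^1,\ldots,x^d)\in\R^k$ with $x^i\in\R^{k_i}$ and $d\ge2$. Fix $\hbar>0$ and a temperature $T\ge0$. Masses can be absorbed by rescaling the blocks. Throughout, $V:\R^k\to\R$ is convex, and for some $c_0,p\ge1$,
\begin{equation}\label{growth}
|x|/c_0-c_0\le V(x)\le c_0(1+|x|)^p,\qquad x\in\R^k.
\end{equation}
For convex $V$, a lower bound of this form is equivalent to integrability of $e^{-V}$.

A \emph{state} on $\R^m$ is a nonnegative operator $\gamma$ on $L^2(\R^m)$ of trace one. Its \emph{density} is $\mu_\gamma(x)=\gamma(x,x)$, which we identify with a probability measure. We only consider states with $\Tr(-\Delta\gamma)<\infty$ and $\int|x|^p\,d\mu_\gamma<\infty$. These have finite entropy, and we define their \emph{kinetic free energy} by
\[
K(\gamma)=\tfrac{\hbar^2}{2}\Tr(-\Delta\gamma)+T\Tr(\gamma\log\gamma).
\]
The free energy of a product state $\Gamma=\gamma^1\otimes\cdots\otimes\gamma^d$ with density $\mu=\mu^1\otimes\cdots\otimes\mu^d$ is
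\begin{equation}\label{defF}
F(\Gamma)=\int_{\R^k}V\,d\mu+\sum_{i=1}^dK(\gamma^i).
\end{equation}
At $T=0$, the infimum of $F$ over product states is \eqref{hartree}.

For a confining potential $v$ on $\R^m$, let $h_v=-\frac{\hbar^2}{2}\Delta+v$. Its \emph{Gibbs state} and free energy are
\[
G(v)=\frac{e^{-h_v/T}}{\Tr e^{-h_v/T}},\qquad f(v)=-T\log\Tr e^{-h_v/T}.
\]
At $T=0$, we let $G(v)$ be the projection onto the ground state and $f(v)$ the lowest eigenvalue. For a product measure $\mu$, let $\mu^{-i}$ be the product of all factors but the $i$th, and set
\[
V^i[\mu](x^i)=\int_{\R^{k-k_i}}V(x^i,y^{-i})\,\mu^{-i}(dy^{-i}).
\]
A product state is \emph{self-consistent} if $\gamma^i=G(V^i[\mu])$ for every $i$.

The SCF iteration starts from any product measure $\mu_0$ with finite $p$th moment, for instance a Dirac mass. For $n\ge0$ and $i=1,\ldots,d$ in turn, it sets
\begin{equation}\label{scf}
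v^i_{n+1}=V^i\big[\mu^1_{n+1}\otimes\cdots\otimes\mu^{i-1}_{n+1}\otimes\mu^i_n\otimes\cdots\otimes\mu^d_n\big],\qquad \gamma^i_{n+1}=G(v^i_{n+1}),
\end{equation}
and lets $\mu^i_{n+1}$ be the density of $\gamma^i_{n+1}$. We write $\Gamma_n=\bigotimes_i\gamma^i_n$ and $\mu_n=\bigotimes_i\mu^i_n$. Below, $\|\cdot\|_1$ is the trace norm and $\W_2$ is the quadratic Wasserstein distance.

\begin{theorem}\label{main}
Let $V$ be convex and satisfy \eqref{growth}, and let $\hbar>0$ and $T\ge0$.
\begin{enumerate}[(1)]
\item $F$ has a unique minimizer $\Gamma_*$ among product states, and $\Gamma_*$ is the only self-consistent product state.
\item For every initialization there are $C<\infty$ and $\varrho<1$ such that
\[
\|\Gamma_n-\Gamma_*\|_1^2+F(\Gamma_n)-F(\Gamma_*)\le C\varrho^{\,n},\qquad n\ge1.
\]
The constants depend on the initialization only through an upper bound on $F(\Gamma_1)$.
\item Suppose that $V(x)=V_0(x)+\sum_iU_i(x^i)$, where each $U_i$ is convex and $V_0$ is $\lambda$-strongly convex with $L$-Lipschitz gradient, $L\ge\lambda>0$. Let $\kappa=L/\lambda$ and
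\[
M=\min\Big\{\kappa(d-1),\ \tfrac14(\kappa-1)^2\lceil\log_2d\rceil^2\Big\}.
\]
Then, with $\mu_*$ the density of $\Gamma_*$, we have for $n\ge1$
\[
\frac\lambda2\W_2^2(\mu_n,\mu_*)\le F(\Gamma_n)-F(\Gamma_*)\le\Big(1-\frac1{1+M}\Big)^{n-1}\big(F(\Gamma_1)-F(\Gamma_*)\big).
\]
\end{enumerate}
\end{theorem}

Parts (1) and (2) are false when $\hbar=T=0$, in which case \eqref{scf} is Euclidean block coordinate descent. For $V(x,y)=|x-y|+\frac12|x+y|$, every point of the diagonal is then a fixed point. The theorem says that any amount of zero-point motion removes such spurious fixed points and produces an exponential rate. We make no attempt to estimate the constants in (2). The rate in (3), on the other hand, does not depend on $\hbar$, on $T$, on the block dimensions or on the $U_i$.

\begin{remark}\label{re:classical}
The proof of (3) uses the quantum structure only through inequality \eqref{tangent} below. For the classical entropy ($\hbar=0$, $T=1$), that inequality holds with the optimal transport coupling \cite[Sections 2 and 5]{AL}. Hence the rate in (3) also holds for sequential CAVI under the assumptions of \cite[Theorem 1.1(4)]{AL}, where it was proved with $M=\kappa^2d$.
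\end{remark}

The same method shows how close the limit is to the exact many-body state $G(V)$.

\begin{theorem}\label{accuracy}
In the setting of Theorem \ref{main}, suppose that $V\in C^2$ and $\nabla^2V\ge\lambda I$ with $\lambda>0$. Let
\[
J=\sum_{i<j}\int_{\R^k}\|\nabla_i\nabla_jV\|_{\mathrm{Frob}}^2\,d\mu_*,\qquad \sigma^2=\frac{\hbar}{2\sqrt\lambda}\coth\frac{\hbar\sqrt\lambda}{2T},
\]
where $\coth\infty=1$. Then $0\le F(\Gamma_*)-f(V)\le\sigma^2J/\lambda$. If also $T=0$ and $\nabla^2V\le LI$, then the normalized ground state $\Psi$ of $H$ satisfies
\[
\sum_{i=1}^d\big(1-\langle\Psi,\gamma^i_*\Psi\rangle\big)\le\frac{2LJ}{\lambda^3},
\]
where the projection $\gamma^i_*$ acts on the $i$th block.
\end{theorem}

The last sum is the expected number of blocks found outside their Hartree orbital. It stays bounded as $d\to\infty$ when the mixed derivatives are of order $1/d$. At $T=1$, the limit $\hbar\to0$ of the first bound is the estimate $J/\lambda^2$ of \cite{LMY} for MFVI.

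\subsection{Transport geometry of the Hartree problem}

An analysis of coordinate descent does not need convexity along whole geodesics. It needs the objective to lie above its tangent at each iterate. Since $G(v)$ minimizes $K(\gamma)+\int v\,d\mu_\gamma$, the Wasserstein gradient of $K$ at $G(v)$ is formally $-\nabla v$. We prove that the densities of two Gibbs states $G(v)$ and $G(\tilde v)$ have a coupling $(X,Y)$ for which
\begin{equation}\label{tangent}
K(G(\tilde v))\ge K(G(v))-\E\langle\nabla v(X),Y-X\rangle.
\end{equation}
The coupling is constructed on paths in imaginary time, where $K$ becomes a relative entropy with respect to Brownian motion. It need not be optimal for $\W_2$. This does no harm, because convexity of $V$ can be used along any coupling, and the blocks can be coupled independently.

Exponential convergence for general convex $V$ comes from a remainder term. We show that \eqref{tangent} is nearly an equality only when $Y-X$ is nearly a deterministic translation, in a weak sense. Along translations the potential energy is locally strongly convex, because a confining potential must bend in every direction and Gibbs states have full support. To combine these facts when $\nabla V$ is discontinuous, we use the smoothing effect of Brownian paths.

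\subsection{Applications to anharmonic lattices and bosons}

Consider oscillators on a graph with $d$ vertices and maximum degree $D$, with
\[
V(x)=\sum_i\Big(\frac{\lambda}{2}|x^i|^2+U_i(x^i)\Big)+\frac{g}{2}\sum_{i\sim j}|x^i-x^j|^2,\qquad g\ge0,
\]
where the $U_i$ are convex and of polynomial growth. Quartic $U_i$ give the single-well lattice $\phi^4$ model. Theorem \ref{main}(3) applies with $\kappa=1+2gD/\lambda$. At any fixed coupling, the error is therefore halved every $O(\log^2d)$ sweeps, however large the anharmonicity.

Our second application is to identical bosons, for which the Hartree energy is
\[
\mathcal E(u)=\frac{\hbar^2}{2}\int|\nabla u|^2+\int U|u|^2+\frac12\iint w(x-y)|u(x)|^2|u(y)|^2\,dx\,dy,\qquad\|u\|_{L^2}=1.
\]
The standard uniqueness argument uses convexity in the density $|u|^2$, and requires a repulsive interaction of positive type. A nonconstant even convex $w$ is attractive and is never of this type.

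\begin{corollary}\label{bosons}
Let $U,w:\R^m\to\R$ be convex, with $U$ satisfying \eqref{growth} and with $w$ even and at most $c_0(1+|x|)^p$. Among functions $u$ such that $|u|^2$ has finite $p$th moment, $\mathcal E$ has a minimizer $u_*>0$, unique up to a phase. Starting from any such function $u_0$, let $u_{n+1}$ be the positive normalized ground state of $-\frac{\hbar^2}{2}\Delta+U+w*|u_n|^2$. Then $u_n\to u_*$ exponentially fast in $L^2$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $T=0$, $d=2$ and $V(x,y)=U(x)+U(y)+w(x-y)$. By uniqueness the two factors of $\Gamma_*$ agree, and $F$ equals $2\mathcal E(u)$ on $u\otimes u$. The factors of $\Gamma_n$ are the projections onto $u_{2n-1}$ and $u_{2n}$. Finally, the $L^2$ distance of two positive unit vectors is at most the trace distance of their projections.
\end{proof}

\subsection{The harmonic case}

For quadratic $V$, the iteration moves Gaussian states by the Gauss--Seidel rule. This shows that the logarithm in Theorem \ref{main}(3) is needed.

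\begin{proposition}\label{harmonic}
There is a universal constant $C$ with the following property. For each $d\ge2$ there are a quadratic $V$ on $(\R^2)^d$ with $\kappa\le3$ and a Dirac initialization such that, for all $\hbar$ and $T$,
\[
F(\Gamma_2)-F(\Gamma_*)\ge\Big(1-\frac{C}{\log^2d}\Big)\big(F(\Gamma_1)-F(\Gamma_*)\big),\qquad F(\Gamma_1)>F(\Gamma_*).
\]
\end{proposition}

The example is of the Toeplitz type used by Oswald \cite{Oswald}, who found the logarithmic loss for relaxation methods. It applies equally to CAVI with scalar blocks. In particular, the Gaussian contraction factor stated in \cite[Proposition 1.4]{AL} cannot be independent of the dimension.

\subsection{Related literature}

The closest work is \cite{AL}, from which we take the plan of matching a descent estimate with a bound on the remaining gap. That plan comes in turn from the Euclidean theory \cite{HWRL}. For CAVI, sharp rates for random scans under strong log-concavity appear in \cite{LZ}, with an extension to non-uniform scans in \cite{Power}. Contraction under correlation conditions or functional inequalities is studied in \cite{BPY,CCP}. Bounds of order $\log^2d$ for cyclic coordinate descent with a quadratic smooth part are given in \cite{SunHong}. We treat nonlinear gradients by the dyadic decomposition of Rademacher and Menshov.

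The mathematical analysis of SCF iterations has concentrated on electronic structure. The plain iteration for Hartree--Fock may converge or oscillate between two states \cite{CLB,Levitt}, and damped versions converge locally near nondegenerate minimizers \cite{CKL}. The device of viewing the plain iteration as alternating minimization in two copies of the state, used in Corollary \ref{bosons}, is from \cite{CLB}. Uniqueness for Hartree-type problems is known through convexity in the density \cite{BBL}, and through special structure such as that of the Newtonian kernel \cite{Lieb}. We know of no earlier global convergence theorem for \eqref{scf} that covers general convex potentials. Our results say nothing about Coulomb interactions or exchange terms.

At $T=0$ the Hartree equations also describe Nash equilibria of ergodic control problems \cite{LL}. Convexity in the state and control variables is a known source of uniqueness in that field; see \cite{CM} for displacement monotone mean field games. Distributed controls on a finite horizon are studied in \cite{JL}, with estimates in the spirit of Theorem \ref{accuracy}.

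The classical version of \eqref{tangent} is the transport inequality with Bregman cost \cite{BobkovLedoux,Cordero}. Applying log-concavity on path space to Schr\"odinger operators is an idea of Brascamp and Lieb \cite{BL}. Our coupling at $T=0$ is a stationary analogue of the drift couplings in \cite{Lehec}, and the resulting inequality is related to the transport-information inequalities of \cite{GLWY}.

\subsection*{Outline of the paper}
Section \ref{se:gibbs} collects uniform estimates for Gibbs states. Section \ref{se:transport} proves \eqref{tangent} with its remainder. Section \ref{se:scf} contains basic facts about the iteration and a comparison identity. Parts (1) and (2) of Theorem \ref{main} are proved in Section \ref{se:general}, and part (3) in Section \ref{se:strong}. The appendices prove Proposition \ref{harmonic} and Theorem \ref{accuracy}.

\section{Gibbs states of convex potentials}\label{se:gibbs}

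From now on $\hbar=1$. The general case follows by replacing $V(x)$ with $V(\hbar x)$.

For $A\ge1$, let $\CC_A$ be the class of convex $v:\R^m\to\R$ such that
\[
v_-(x):=|x|/A-A\le v(x)\le A(1+|x|)^p=:v_+(x).
\]
The letter $C$ denotes a finite constant that may change from line to line. It depends only on $A$, $p$, $c_0$, $T$ and the dimensions, and any further dependence is shown by a subscript.

For convex $v$, we write $\nabla v$ for a Borel selection of the subdifferential. It is continuous at every point where $v$ is differentiable, hence almost everywhere. For $v\in\CC_A$, convexity gives $|\nabla v(x)|\le C(1+|x|)^p$. We use the notation
\[
B_v(y,x)=v(y)-v(x)-\langle\nabla v(x),y-x\rangle\ge0,\qquad \|\nu\|_*=\int(1+|x|)^p\,|\nu|(dx),
\]
the latter for signed measures $\nu$.

We recall some standard facts, for which see \cite{Simon,OP}. For $v\in\CC_A$, the operator $h_v$ is essentially self-adjoint on $C_c^\infty$. For $t>0$, the operator $e^{-th_v}$ is of trace class and has a continuous positive kernel, which by the Feynman--Kac formula decreases when $v$ increases. The ground state is simple, positive and $C^2$. Every state $\gamma$ satisfies
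\begin{equation}\label{gibbs}
K(\gamma)+\int v\,d\mu_\gamma-f(v)=
\begin{cases}
T\,\Tr\big(\gamma(\log\gamma-\log G(v))\big),&T>0,\\
\Tr\big((h_v-f(v))\gamma\big),&T=0.
\end{cases}
\end{equation}
The right-hand side is nonnegative and lower semicontinuous in trace norm, and it vanishes only at $\gamma=G(v)$. The same principle for the operator $-\frac14\Delta+\epsilon|x|$ gives
\begin{equation}\label{coercive}
K(\gamma)+\epsilon\int|x|\,d\mu_\gamma\ge\tfrac14\Tr(-\Delta\gamma)-C_\epsilon,\qquad\epsilon>0.
\end{equation}

\begin{lemma}\label{onebody}
Let $v\in\CC_A$, and let $\gamma=G(v)$ have density $\mu$.
\begin{enumerate}[(1)]
\item $\mu$ is log-concave, $\Tr(-\Delta\gamma)\le C$, and $\int|x|^q\,d\mu\le C_q$ for every $q\ge1$.
\item $\mu(x)\ge1/C_r$ for $|x|\le r$.
\item $\|\mu(\cdot-a)-\mu\|_*\le C_r|a|$ for $|a|\le r$.
\item If $\tilde v\in\CC_A$ and $\tilde\gamma=G(\tilde v)$ has density $\tilde\mu$, then
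\[
\|\tilde\gamma-\gamma\|_1^2+\|\tilde\mu-\mu\|_*^2\le C\Big(K(\tilde\gamma)+\int v\,d\tilde\mu-f(v)\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The kernel of $e^{-th_v}$ is jointly log-concave, and the ground state is log-concave \cite[Section 6]{BL}. So $\mu$ is log-concave. We have $K(\gamma)+\int v\,d\mu=f(v)\le f(v_+)$. Together with \eqref{coercive} for $\epsilon=1/(2A)$, this bounds the kinetic energy and the first moment. For log-concave measures, the first moment controls all others by Borell's lemma.

(2) If $T>0$, then $\mu(x)\ge e^{-h_{v_+}/T}(x,x)/\Tr e^{-h_{v_-}/T}$. If $T=0$, the ground state satisfies $u=e^{f(v)}e^{-h_v}u$ with $|f(v)|\le C$. Comparison with the heat kernel gives $\|u\|_\infty\le C$. By (1), a fixed ball $B$ has $\int_Bu^2\ge1/2$, and so $\int_Bu\ge1/C$. Now use $u(x)\ge e^{f(v)}\int_Be^{-h_{v_+}}(x,y)u(y)\,dy$.

(3) The Hoffmann-Ostenhof inequality \cite{HO} states that $\int|\nabla\sqrt\mu|^2\le\Tr(-\Delta\gamma)$. By (1) and Cauchy--Schwarz, $\int(1+|x|)^p|\nabla\mu|\,dx\le C$. Integrate along the segment from $0$ to $a$.

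(4) By Cauchy--Schwarz and (1), $\|\tilde\mu-\mu\|_*\le C\|\sqrt{\tilde\mu}-\sqrt\mu\|_{L^2}$. Suppose $T>0$. The quantum relative entropy in \eqref{gibbs} is at least $\frac12\|\tilde\gamma-\gamma\|_1^2$ by Pinsker's inequality. By monotonicity under measurement of position, it is also at least $\int\log(\tilde\mu/\mu)\,d\tilde\mu\ge\|\sqrt{\tilde\mu}-\sqrt\mu\|_{L^2}^2$.

Suppose $T=0$, with ground states $u$ and $\tilde u$. The Poincar\'e constant of a log-concave measure is at most a universal multiple of its second moment \cite{Bobkov}, so
\begin{equation}\label{poincare}
\mathrm{Var}_\mu(q)\le C\int|\nabla q|^2\,d\mu.
\end{equation}
Since $\langle qu,(h_v-f(v))qu\rangle=\frac12\int|\nabla q|^2\,d\mu$, the spectral gap of $h_v$ is at least $1/C$. Thus \eqref{gibbs}, evaluated at $\tilde\gamma$, is at least $(1-\langle u,\tilde u\rangle^2)/C\ge\|u-\tilde u\|_{L^2}^2/(2C)$. Finally, $\|\tilde\gamma-\gamma\|_1\le2\|u-\tilde u\|_{L^2}$.
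\end{proof}

\section{A transport inequality for the kinetic free energy}\label{se:transport}

\begin{theorem}\label{transport}
Let $v,\tilde v\in\CC_A$, and let $\gamma=G(v)$ and $\tilde\gamma=G(\tilde v)$ have densities $\mu$ and $\tilde\mu$. There is a coupling $(X,Y)$ of $\mu$ and $\tilde\mu$ such that, with $\xi=Y-X$ and $\theta=\E\xi$,
\begin{equation}\label{deficit}
\Lambda:=K(\tilde\gamma)-K(\gamma)+\E\langle\nabla v(X),\xi\rangle\ge0.
\end{equation}
Moreover, for every Borel $g:\R^m\to\R^m$ with $|g(x)|\le(1+|x|)^p$, and every $|a|\le r$,
\begin{align}
|\E\langle g(X),\xi-\theta\rangle|&\le C\sqrt\Lambda,\label{R1}\\
|\E\langle g(X+a)-g(X),\xi-\theta\rangle|&\le C_r|a|\sqrt\Lambda.\label{R2}
\end{align}
\end{theorem}

The factor $|a|$ in \eqref{R2} is obtained without any continuity of $g$. This is what will allow us to treat nonsmooth $V$.

\subsection{Zero temperature}

\begin{proof}[Proof of Theorem \ref{transport} for $T=0$]
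Let $u,\tilde u$ be the ground states, and set $b=\nabla\log u$ and $\tilde b=\nabla\log\tilde u$. Consider
\[
dX_t=b(X_t)\,dt+dW_t,\qquad dY_t=\tilde b(Y_t)\,dt+dW_t,
\]
driven by the same Brownian motion. The drifts are $C^1$ gradients of concave functions. Each equation therefore has global strong solutions, which are $1$-Lipschitz in the initial point, and the respective invariant measures are $\mu=u^2$ and $\tilde\mu=\tilde u^2$. Start the pair from $\mu\otimes\tilde\mu$. The time averages of its law are couplings of $\mu$ and $\tilde\mu$, so they are tight. By the Feller property, any limit point is invariant for the pair. Let $(X,Y)$ have such a law, and put $\eta=\tilde b(Y)-b(X)$. Both $\xi$ and $\eta$ are square-integrable.

Let $\LL=\frac12\Delta+b\cdot\nabla$, acting on vector fields componentwise. In the stationary process, $Y_t-X_t$ is differentiable in $t$ with derivative $\tilde b(Y_t)-b(X_t)$. It\^o's formula for $\langle q(X_t),Y_t-X_t\rangle$ then gives
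\begin{equation}\label{ito}
\E\langle\LL q(X),\xi\rangle+\E\langle q(X),\eta\rangle=0,\qquad q\in C_c^2(\R^m;\R^m).
\end{equation}
We have $\LL q=-u^{-1}(h_v-f(v))(uq)$. This formula defines a self-adjoint operator on $L^2(\mu)$ with core $C_c^2$, so \eqref{ito} extends to its whole domain.

Differentiating the eigenvalue equation gives $(h_v-f(v))\nabla u=-u\nabla v$ in distributions. Both $\nabla u$ and $u\nabla v$ are in $L^2$, so essential self-adjointness puts $\nabla u$ in the domain of $h_v$. Equivalently, $b$ is in the domain of $\LL$ and $\LL b=\nabla v$. Taking $q=b$ in \eqref{ito},
\[
K(\tilde\gamma)-K(\gamma)=\tfrac12\E|b(X)+\eta|^2-\tfrac12\E|b(X)|^2=-\E\langle\nabla v(X),\xi\rangle+\tfrac12\E|\eta|^2.
\]
Hence $\Lambda=\frac12\E|\eta|^2$, which proves \eqref{deficit}.

Next let $\omega\in L^2(\mu;\R^m)$, and suppose that for some $\alpha\ge0$
\begin{equation}\label{dual}
\Big|\int\langle\omega,q\rangle\,d\mu\Big|\le\alpha\big(\|q\|_{L^2(\mu)}+\|\nabla q\|_{L^2(\mu)}\big)
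\end{equation}
for all $q\in C_c^2$, and hence for all $q$ in the domain of $\LL$. By \eqref{poincare}, the equation $-\LL q=\omega-\int\omega\,d\mu$ has a solution of mean zero. It satisfies $\frac12\|\nabla q\|^2_{L^2(\mu)}=\int\langle\omega,q\rangle\,d\mu$, so \eqref{dual} and \eqref{poincare} give $\|q\|_{L^2(\mu)}\le C\alpha$. By \eqref{ito},
\[
|\E\langle\omega(X),\xi-\theta\rangle|=|\E\langle\LL q(X),\xi\rangle|=|\E\langle q(X),\eta\rangle|\le C\alpha\sqrt\Lambda.
\]
For $\omega=g$, \eqref{dual} holds with $\alpha=C$, and \eqref{R1} follows.

For $\omega=g(\cdot+a)-g$, we move the translation onto $q\mu$ and use $\nabla\mu=2b\mu$:
\[
\Big|\int\langle\omega,q\rangle\,d\mu\Big|=\Big|\int\big\langle g(x),(q\mu)(x-a)-(q\mu)(x)\big\rangle\,dx\Big|\le C_r|a|\int(1+|x|)^p\big(|\nabla q|+2|q||b|\big)\,d\mu.
\]
The eigenvalue equation gives $|b|^2\mu=\frac12\Delta\mu+2(f(v)-v)\mu\le\frac12\Delta\mu+C\mu$. Integrate this against smooth cutoffs of $(1+|x|^2)^p$ and use Lemma \ref{onebody}(1) to get $\int(1+|x|)^{2p}|b|^2\,d\mu\le C$. By Cauchy--Schwarz, \eqref{dual} holds with $\alpha=C_r|a|$, and \eqref{R2} follows.
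\end{proof}

\subsection{Positive temperature}

We use three published results. The \emph{Cheeger constant} of a probability measure $P$ is the largest $\mathsf h$ such that $\mathsf h\int|\varphi-\mathrm{med}_P\varphi|\,dP\le\int|\nabla\varphi|\,dP$ for all smooth $\varphi$.

\begin{theorem}[Cordero-Erausquin \cite{Cordero}]\label{th:CE}
Let $P=e^{-\psi}$ be a probability density on a Euclidean space, with $\psi$ finite and convex, and with Cheeger constant $\mathsf h$. If $\tilde P$ has the same mean, there is a coupling $(U,\tilde U)$ of $P$ and $\tilde P$ with
\[
\E\big[B_\psi(\tilde U,U)+c\,\mathcal N(\mathsf h|\tilde U-U|)\big]\le\int\log(\tilde P/P)\,d\tilde P.
\]
Here $\mathcal N(t)=\min(t^2,t)$ and $c>0$ is universal.
\end{theorem}

When all terms are finite, this can be written as
\begin{equation}\label{CE}
\int\tilde P\log\tilde P-\int P\log P+\E\langle\nabla\psi(U),\tilde U-U\rangle\ge c\,\E\,\mathcal N\big(\mathsf h|\tilde U-U-\E(\tilde U-U)|\big).
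\end{equation}
Since $\E\nabla\psi(U)=0$, both sides are invariant under translations of $\tilde U$. So \eqref{CE} does not require equal means.

\begin{theorem}[Milman {\cite[Section 5]{Milman}}]\label{th:milman}
If two log-concave probability measures on a Euclidean space have total variation distance at most $1-\epsilon$, then their Cheeger constants agree up to a factor depending only on $\epsilon>0$.
\end{theorem}

\begin{theorem}[Davie {\cite[Proposition 2.1]{Davie}}]\label{th:davie}
Let $W$ be a Brownian motion in $\R^m$, and let $\varphi:[0,1]\times\R^m\to[-1,1]$ be Borel. For every even $q$ and every $a\in\R^m$,
\[
\E\Big|\int_0^1\big(\varphi(t,W_t+a)-\varphi(t,W_t)\big)\,dt\Big|^q\le C_q|a|^q.
\]
\end{theorem}

Put $\beta=1/T$, and let $\BB$ be the law of the Brownian bridge from $0$ to $0$ on $[0,\beta]$. Theorem \ref{th:davie} also holds for this bridge, with a constant depending on $\beta$. Indeed, the law of the bridge on $[0,\beta/2]$ has density at most $2^{m/2}$ with respect to Wiener measure, and the second half is handled by time reversal.

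\begin{proof}[Proof of Theorem \ref{transport} for $T>0$]
\emph{Step 1: loop measures.} For $x\in\R^m$ and a path $w$, let $\Phi(x+w)=\int_0^\beta v(x+w_t)\,dt$. Define the probability measure
\[
P(dx,dw)=Z^{-1}e^{-\Phi(x+w)}\,dx\,\BB(dw).
\]
By the Feynman--Kac formula, $Z=(2\pi\beta)^{m/2}\Tr e^{-\beta h_v}$, and $x+w_t$ has law $\mu$ under $P$ for every $t$. Therefore
\begin{equation}\label{Kloop}
-\log Z-\int\Phi\,dP=\beta K(\gamma)-\tfrac m2\log(2\pi\beta).
\end{equation}
Writing $\|w\|$ for the supremum norm, we have
\begin{equation}\label{dom}
e^{-C(1+|x|+\|w\|)^p}\le e^{-\Phi(x+w)}\le Ce^{\beta(\|w\|-|x|)/A}.
\end{equation}

Let $w^N$ be the piecewise linear interpolation of $w$ at the times $j\beta/N$. Then $\|w^N\|\le\|w\|$, and $w^N\to w$ uniformly. Let $z\in\R^{m(N-1)}$ be the coordinates of $w^N$ in a basis that is orthonormal for $\int_0^\beta|\dot w_t|^2\,dt$. Under $\BB$, the vector $z$ is standard Gaussian. Let $P_N$ be the probability measure on the pairs $(x,z)$ with density
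\[
Z_N^{-1}(2\pi)^{-m(N-1)/2}\exp\big(-\Phi(x+w^N)-\tfrac12|z|^2\big).
\]
It is log-concave. By \eqref{dom} and dominated convergence, $1/C\le Z_N\le C$ and $Z_N\to Z$. For the same reason, the law of the loop $x+w^N$ under $P_N$ converges weakly to that of $x+w$ under $P$, and each moment of its supremum norm is bounded uniformly in $N$.

On the set $\{|x|\le1,\ \|w^N\|\le1\}$, the density of $P_N$ is at least $1/C$ times the standard Gaussian density of $(x,z)$. This set has Gaussian measure at least $1/C$. The Gaussian Cheeger constant does not depend on the dimension, so Theorem \ref{th:milman} shows that $P_N$ has Cheeger constant at least $1/C$, uniformly in $N$.

\emph{Step 2: the coupling.} Define $\tilde\Phi,\tilde P_N,\tilde Z_N$ in the same way from $\tilde v$, and apply \eqref{CE} to $P_N$ and $\tilde P_N$. Denote the coupled loops by $X_t$ and $Y_t$, and let $\xi_t=Y_t-X_t$. The Gaussian parts of the left-hand side of \eqref{CE} contribute the expectation of
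\[
-\tfrac12|\tilde z|^2+\tfrac12|z|^2+\langle z,\tilde z-z\rangle=-\tfrac12|\tilde z-z|^2=-\frac12\int_0^\beta|\dot\xi_t|^2\,dt.
\]
Keeping only the $x$ coordinate on the right-hand side, we obtain
\begin{multline*}
\big(-\log\tilde Z_N-\E\tilde\Phi(Y)\big)-\big(-\log Z_N-\E\Phi(X)\big)+\E\int_0^\beta\langle\nabla v(X_t),\xi_t\rangle\,dt\\
\ge\frac12\E\int_0^\beta|\dot\xi_t|^2\,dt+\frac1C\E\min\big(|\xi_0-\E\xi_0|^2,1\big).
\end{multline*}
The joint laws of the two loops are tight, and we let $N\to\infty$ along a weakly convergent subsequence. In the limit each $X_t$ has the density $\mu$, so almost surely $\nabla v$ is continuous at $X_t$ for almost every $t$. With the moment bounds, this shows that all terms on the left converge. The right-hand side is lower semicontinuous. By \eqref{Kloop}, the limiting loops satisfy
\begin{equation}\label{loopineq}
\beta\big(K(\tilde\gamma)-K(\gamma)\big)+\E\int_0^\beta\langle\nabla v(X_t),\xi_t\rangle\,dt\ge\frac12\E\int_0^\beta|\dot\xi_t|^2\,dt+\frac1C\E\min\big(|\xi_0-\theta|^2,1\big),
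\end{equation}
where $\theta$ is the difference of the means of $\tilde\mu$ and $\mu$. Let $\tau$ be an independent uniform time in $[0,\beta]$, and take $(X,Y)=(X_\tau,Y_\tau)$. The left-hand side of \eqref{loopineq} is then $\beta\Lambda$, which proves \eqref{deficit}.

\emph{Step 3: the remainder.} Given a vector field $\omega$ of polynomial growth, set $\Omega_s=\int_s^\beta\omega(X_t)\,dt$. Writing $\xi_t=\xi_0+\int_0^t\dot\xi_s\,ds$, we get
\[
\beta\,\E\langle\omega(X),\xi-\theta\rangle=\E\langle\Omega_0,\xi_0-\theta\rangle+\E\int_0^\beta\langle\Omega_s,\dot\xi_s\rangle\,ds.
\]
Factor $|\xi_0-\theta|$ as $\min(|\xi_0-\theta|,1)\cdot\max(|\xi_0-\theta|,1)$. The second factor has $L^4$ norm at most $C$ by Lemma \ref{onebody}(1). H\"older's inequality and \eqref{loopineq} give
\[
|\E\langle\omega(X),\xi-\theta\rangle|\le C\sqrt\Lambda\,\sup_s\|\Omega_s\|_{L^4(P)}.
\]
For $\omega=g$ the supremum is at most $C$, which proves \eqref{R1}.

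Now let $\omega=g(\cdot+a)-g$. Fix $x$, and let $E_j=\{j-1\le\|w\|<j\}$ for $j\ge1$. On $E_j$ we may replace $g$ by its restriction to the ball of radius $j+r$ about $x$, which is bounded by $C_r(1+|x|+j)^p$. Theorem \ref{th:davie} for the bridge, with $q=8$, and Cauchy--Schwarz yield
\[
\int_{E_j}|\Omega_s|^4\,d\BB\le C_r|a|^4(1+|x|+j)^{4p}\,\BB(E_j)^{1/2}.
\]
Since $\BB(E_j)\le Ce^{-j^2/C}$, it follows from \eqref{dom} that
\[
\int|\Omega_s|^4\,dP\le C_r|a|^4\sum_{j\ge1}\int_{\R^m}(1+|x|+j)^{4p}e^{\beta(j-|x|)/A-j^2/C}\,dx\le C_r|a|^4.
\]
This proves \eqref{R2}.
\end{proof}

\section{The SCF algorithm}\label{se:scf}

For $n\ge1$ and $0\le i\le d$, let $\Gamma_{n:i}=\gamma^1_{n+1}\otimes\cdots\otimes\gamma^i_{n+1}\otimes\gamma^{i+1}_n\otimes\cdots\otimes\gamma^d_n$. Thus $\Gamma_{n:0}=\Gamma_n$ and $\Gamma_{n:d}=\Gamma_{n+1}$. Let $F_*$ be the infimum of $F$ over product states.

\subsection{Uniform bounds on the iterates}

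\begin{lemma}\label{iterates}
We have $F_*>-\infty$. The iterates are well defined, each $v^i_n$ belongs to some class $\CC_A$, and for $n\ge1$,
\begin{equation}\label{descent}
F(\Gamma_{n:i-1})-F(\Gamma_{n:i})=K(\gamma^i_n)+\int v^i_{n+1}\,d\mu^i_n-f(v^i_{n+1})\ge0.
\end{equation}
This also holds for $n=0$ if $\mu_0$ is the density of a product state $\Gamma_0$. Finally, for every $\bar F\in\R$ there is $A$ such that $F(\Gamma_1)\le\bar F$ implies $v^i_n\in\CC_A$ for all $n\ge2$ and all $i$.
\end{lemma}

\begin{proof}
If $\nu$ is a product measure with finite $p$th moment, then $V^i[\nu]$ is convex. By \eqref{growth} and the inequality $1+|x|\le\prod_j(1+|x^j|)$,
\begin{equation}\label{Vi}
|x^i|/c_0-c_0\le V^i[\nu](x^i)\le c_0(1+|x^i|)^p\prod_{j\ne i}\|\nu^j\|_*.
\end{equation}
With Lemma \ref{onebody}(1), induction shows that the iterates are well defined. Formula \eqref{descent} follows from \eqref{defF} and \eqref{gibbs}.

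By \eqref{growth} and \eqref{coercive}, every product state satisfies $F(\Gamma)\ge C^{-1}\sum_i\int|x^i|\,d\mu^i-C$, with $C$ independent of $A$. So $F_*>-\infty$, and the first moments of the $\mu^i_n$, $n\ge1$, are bounded in terms of $\bar F$. These measures are log-concave, so their $p$th moments are bounded as well. The last claim follows from \eqref{Vi}.
\end{proof}

Integrating the subgradient inequality for $V$ shows that
\begin{equation}\label{gradVi}
\nabla V^i[\nu](x^i)=\int\nabla_iV(x^i,y^{-i})\,\nu^{-i}(dy^{-i})
\end{equation}
is a selection of the subdifferential of $V^i[\nu]$, and we always use this one. Suppose the factors of $\nu$ and $\tilde\nu$ have $\|\cdot\|_*$ norms at most $C$. Changing one factor at a time in \eqref{gradVi} gives
\begin{equation}\label{stab}
\big|\nabla V^i[\nu](x^i)-\nabla V^i[\tilde\nu](x^i)\big|\le C(1+|x^i|)^p\sum_{j\ne i}\|\nu^j-\tilde\nu^j\|_*.
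\end{equation}

\subsection{Comparing two product states}\label{se:compare}

Let $\Gamma=\bigotimes_iG(v^i)$ and $\tilde\Gamma=\bigotimes_iG(\tilde v^i)$, with all potentials in $\CC_A$, and let $\mu$ and $\tilde\mu$ be their densities. For each $i$, take the coupling $(X^i,Y^i)$ of Theorem \ref{transport} for $(v^i,\tilde v^i)$, with its quantity $\Lambda_i$. Choose these pairs independently of each other. Set
\[
\xi=Y-X,\qquad\theta=\E\xi,\qquad S=\E B_V(Y,X)+\sum_{i=1}^d\Lambda_i\ge0.
\]
The definitions of $B_V$ and $\Lambda_i$ give the identity
\begin{equation}\label{compare}
F(\Gamma)-F(\tilde\Gamma)+S=\sum_{i=1}^d\E\big\langle\nabla v^i(X^i)-\nabla_iV(X),\xi^i\big\rangle=\sum_{i=1}^d\E\big\langle\nabla v^i(X^i)-\nabla V^i[\mu](X^i),\xi^i\big\rangle.
\end{equation}
The second equality follows from \eqref{gradVi} by conditioning on $(X^i,Y^i)$.

\section{The general convex case}\label{se:general}

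We keep the notation of Section \ref{se:compare}. The terms $\Lambda_i$ control $\xi-\theta$, and the next lemma controls $\theta$.

\begin{lemma}\label{translation}
We have $|\theta|\le C\sqrt S$.
\end{lemma}

\begin{proof}
By Lemma \ref{onebody}(1), $|\theta|\le r_0$ for some $r_0\le C$. Convexity of $V$ at the point $X+\theta$ gives
\begin{equation}\label{threepoint}
B_V(Y,X)\ge B_V(X+\theta,X)+\big\langle\nabla V(X+\theta)-\nabla V(X),\xi-\theta\big\rangle.
\end{equation}
We estimate the expectations of the two terms on the right.

Write $\theta=se$ with $|e|=1$ and $0\le s\le r_0$. For $y\perp e$ with $|y|\le1$, let $\varphi(t)=V(y+te)$. By \eqref{growth} and convexity, there is $r_1\le C$ such that $\varphi'\ge1/(2c_0)$ on $[r_1,\infty)$ and $\varphi'\le-1/(2c_0)$ on $(-\infty,-r_1]$. With $r=r_0+r_1$,
\[
\int_{-r}^r\big(\varphi(t+s)-\varphi(t)-s\varphi'(t)\big)\,dt=\int_0^s\!\int_0^{s'}\big(\varphi'(r+t)-\varphi'(-r+t)\big)\,dt\,ds'\ge\frac{s^2}{2c_0}.
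\]
The integrand on the left is $B_V(y+te+\theta,y+te)$ for almost every $t$. Integrate over $y$, and use $B_V\ge0$ and Lemma \ref{onebody}(2). This gives $\E B_V(X+\theta,X)\ge|\theta|^2/C$.

For the second term, let $g_i=\nabla V^i[\mu(\cdot-\theta)]$. By independence of the blocks,
\[
\E\big[\nabla_iV(X+\theta)-\nabla_iV(X)\,\big|\,X^i,Y^i\big]=\big(g_i(X^i+\theta^i)-g_i(X^i)\big)+\big(g_i-\nabla V^i[\mu]\big)(X^i).
\]
We have $|g_i(x^i)|\le C(1+|x^i|)^p$. By \eqref{stab} and Lemma \ref{onebody}(3), we also have $|g_i-\nabla V^i[\mu]|(x^i)\le C|\theta|(1+|x^i|)^p$. Apply \eqref{R2} to the first bracket and \eqref{R1} to the second. The expectation of the last term in \eqref{threepoint} is then at most $C|\theta|\sum_i\sqrt{\Lambda_i}$ in absolute value.

Altogether $|\theta|^2/C\le S+C|\theta|\sqrt S$, which implies the claim.
\end{proof}

It follows that an approximately self-consistent state is a global approximate minimizer, with a quadratic error.

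\begin{proposition}\label{key}
Suppose that $|\nabla v^i(x^i)-\nabla V^i[\mu](x^i)|\le\epsilon(1+|x^i|)^p$ for all $i$ and $x^i$. Then
\[
F(\Gamma)-F(\tilde\Gamma)\le C\epsilon^2.
\]
If $\epsilon=0$ and $F(\Gamma)=F(\tilde\Gamma)$, then $\int|x|^2\,d\tilde\mu\ge\int|x|^2\,d\mu+\W_2^2(\mu,\tilde\mu)$.
\end{proposition}

\begin{proof}
In the last sum of \eqref{compare}, write $\xi^i=\theta^i+(\xi^i-\theta^i)$. By \eqref{R1} and Lemma \ref{translation},
\[
F(\Gamma)-F(\tilde\Gamma)+S\le C\epsilon\big(|\theta|+\sqrt S\big)\le C\epsilon\sqrt S\le S+C\epsilon^2.
\]
Under the additional assumptions, \eqref{compare} gives $S=0$. So $\theta=0$ and every $\Lambda_i=0$. Then \eqref{R1} with $g(x)=x$ gives $\E\langle X,\xi\rangle=0$, and hence $\E|Y|^2=\E|X|^2+\E|\xi|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1,2)]
Fix $\bar F\ge F(\Gamma_1)+1$, and take the corresponding $A$ from Lemma \ref{iterates}. Let $Q_n=F(\Gamma_n)-F_*$. For $n\ge2$, \eqref{descent} and Lemma \ref{onebody}(4) give
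\begin{equation}\label{steps}
\sum_{i=1}^d\Big(\|\gamma^i_{n+1}-\gamma^i_n\|_1^2+\|\mu^i_{n+1}-\mu^i_n\|_*^2\Big)\le C(Q_n-Q_{n+1}).
\end{equation}
By \eqref{stab}, the state $\Gamma=\Gamma_{n+1}$, with $v^i=v^i_{n+1}$, satisfies the hypothesis of Proposition \ref{key} with $\epsilon^2=C(Q_n-Q_{n+1})$.

Given $\delta\in(0,1)$, take a product state with free energy at most $F_*+\delta$, and perform two sweeps from it. By Lemma \ref{iterates}, the result $\tilde\Gamma$ has potentials in the same class $\CC_A$, and $F(\tilde\Gamma)\le F_*+\delta$. Apply Proposition \ref{key} and let $\delta\to0$ to obtain
\[
Q_{n+1}\le C(Q_n-Q_{n+1}),\qquad n\ge2.
\]
Thus $Q_n$ decays exponentially. By \eqref{steps}, each $\gamma^i_n$ converges exponentially fast in trace norm to some $\gamma^i_*$, and the densities converge in $\|\cdot\|_*$. The limits have finite kinetic energy by Lemma \ref{onebody}(1) and Fatou's lemma. The potential energies converge. Lower semicontinuity of \eqref{gibbs}, with $v(x)=|x|$, gives $K(\gamma^i_*)\le\liminf_nK(\gamma^i_n)$. Hence $\Gamma_*=\bigotimes_i\gamma^i_*$ is a minimizer. Since $\|\Gamma_n-\Gamma_*\|_1\le\sum_i\|\gamma^i_n-\gamma^i_*\|_1$, the estimate in (2) holds for this minimizer.

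By \eqref{gibbs}, every minimizer is self-consistent. It remains to show that two self-consistent product states $\Gamma$ and $\tilde\Gamma$ coincide. By \eqref{Vi}, their potentials lie in a common class $\CC_A$. Proposition \ref{key} applies with $\epsilon=0$ in both orders, so $F(\Gamma)=F(\tilde\Gamma)$. Its second assertion then also holds in both orders, and adding the two inequalities gives $\W_2(\mu,\tilde\mu)=0$. Finally, $\gamma^i=G(V^i[\mu])=G(V^i[\tilde\mu])=\tilde\gamma^i$.
\end{proof}

\section{The strongly convex and Lipschitz gradient case}\label{se:strong}

This section uses only the inequality \eqref{deficit} from Theorem \ref{transport}, which contains no constants. The dependence on $d$ comes from the following deterministic lemma.

\begin{lemma}\label{dyadic}
Let $g=(g^1,\ldots,g^d):\R^k\to\R^k$ be $\ell$-Lipschitz. Given $x,z\in\R^k$, let $w_i=(x^1,\ldots,x^i,z^{i+1},\ldots,z^d)$. Then
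\[
\Big(\sum_{i=1}^d|g^i(w_i)-g^i(x)|^2\Big)^{1/2}\le\ell\,\lceil\log_2d\rceil\,|x-z|.
\]
\end{lemma}

\begin{proof}
For integers $0\le s<t\le d$, let $D(s,t)^2=\sum_{s<i\le t}|g^i(w_i)-g^i(w_t)|^2$. We prove by induction on $j$ that $t-s\le2^j$ implies $D(s,t)\le\ell j|w_s-w_t|$. If $t-s=1$, then $D(s,t)=0$. Otherwise choose $s<r<t$ with $r-s$ and $t-r$ both at most $2^{j-1}$. Insert $g^i(w_r)$ in the terms with $i\le r$. The triangle inequality gives
\[
D(s,t)\le\big(D(s,r)^2+D(r,t)^2\big)^{1/2}+|g(w_r)-g(w_t)|.
\]
Since $|w_s-w_r|^2+|w_r-w_t|^2=|w_s-w_t|^2$, the right-hand side is at most $\ell(j-1)|w_s-w_t|+\ell|w_s-w_t|$. The lemma is the case $(s,t)=(0,d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3)]
We use the selection $\nabla_iV(x)=\nabla_iV_0(x)+\nabla U_i(x^i)$. The assumptions give the standard inequalities
\begin{equation}\label{bregman}
B_V(y,x)\ge B_{V_0}(y,x)\ge\max\Big\{\frac\lambda2|y-x|^2,\ \frac1{2L}|\nabla V_0(y)-\nabla V_0(x)|^2\Big\}.
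\end{equation}
Fix $n\ge1$. Apply \eqref{compare} with $\Gamma=\Gamma_*$ and $\tilde\Gamma=\Gamma_n$. Its right-hand side vanishes by self-consistency, so $Q_n=S\ge\frac\lambda2\W_2^2(\mu_n,\mu_*)$. This is the first claimed inequality.

For the second, we use the gluing lemma to construct triples $(X^i,Y^i,Z^i)$, independent over $i$, as follows. The pair $(X^i,Y^i)$ is the coupling of Theorem \ref{transport} for $(v^i_{n+1},V^i[\mu_*])$, and $(X^i,Z^i)$ is the one for $(v^i_{n+1},v^i_n)$. Let $W_i=(X^1,\ldots,X^i,Z^{i+1},\ldots,Z^d)$. Its law is the density of $\Gamma_{n:i}$, and by \eqref{gradVi},
\begin{equation}\label{cond}
\nabla v^i_{n+1}(X^i)=\E\big[\nabla_iV(W_i)\,\big|\,X^i,Y^i,Z^i\big].
\end{equation}

By \eqref{deficit} and \eqref{cond}, $K(\gamma^i_n)-K(\gamma^i_{n+1})\ge-\E\langle\nabla V(W_i),W_{i-1}-W_i\rangle$. Add $\E[V(W_{i-1})-V(W_i)]$ to both sides and sum over $i$:
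\begin{equation}\label{lower}
Q_n-Q_{n+1}\ge\sum_{i=1}^d\E B_V(W_{i-1},W_i).
\end{equation}

Next define a random vector $R$ by $R^i=\nabla_iV(W_i)-\nabla_iV(X)$. Identity \eqref{compare} for $\Gamma=\Gamma_{n+1}$ and $\tilde\Gamma=\Gamma_*$, together with \eqref{cond} and \eqref{bregman}, gives
\begin{equation}\label{upper}
Q_{n+1}\le\E\langle R,Y-X\rangle-\frac\lambda2\E|Y-X|^2\le\frac1{2\lambda}\E|R|^2.
\end{equation}

We bound $R$ in two ways. Since $W_i$ and $X=W_d$ have the same $i$th block, $R^i=\nabla_iV_0(W_i)-\nabla_iV_0(W_d)$. Telescoping gives $|R|\le\sum_{j=2}^d|\nabla V_0(W_{j-1})-\nabla V_0(W_j)|$. By Cauchy--Schwarz, \eqref{bregman} and \eqref{lower},
\[
\E|R|^2\le2L(d-1)(Q_n-Q_{n+1}).
\]
For the same reason, $R^i=g^i(W_i)-g^i(X)$ with $g(x)=\nabla V_0(x)-\frac{L+\lambda}{2}x$. This map is $\frac{L-\lambda}{2}$-Lipschitz. Also $\frac\lambda2\E|X-Z|^2\le Q_n-Q_{n+1}$ by \eqref{bregman} and \eqref{lower}. So Lemma \ref{dyadic} gives
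\[
\E|R|^2\le\frac{(L-\lambda)^2}{2\lambda}\lceil\log_2d\rceil^2(Q_n-Q_{n+1}).
\]
Inserting the better of the two bounds in \eqref{upper} yields $Q_{n+1}\le M(Q_n-Q_{n+1})$, that is, $Q_{n+1}\le\frac{M}{1+M}Q_n$.
\end{proof}

\appendix

\section{The harmonic case}

\begin{proof}[Proof of Proposition \ref{harmonic}]
Identify $(\R^2)^d$ with $\mathbb C^d$. Let $\mathsf N$ be the strictly lower triangular matrix with entries $\mathsf N_{jl}=\mathrm i/(2\pi(j-l))$ for $j>l$. Set $\mathsf A=I+\mathsf N+\mathsf N^*$ and $V(x)=\frac12x^*\mathsf Ax$. Hilbert's inequality gives $\|\mathsf N+\mathsf N^*\|\le\frac12$, so $\frac12I\le\mathsf A\le\frac32I$.

Each $v^j_n$ equals $\frac12|x^j-a^j_n|^2$ up to a constant. So $\gamma^j_n$ is a fixed oscillator state translated by $a^j_n$, and $\Gamma_*$ corresponds to $a=0$. If $\mu_0=\delta_{a_0}$, the centers satisfy $(I+\mathsf N)a_{n+1}=-\mathsf N^*a_n$. For $n\ge1$ it follows that
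\[
Q_n=V(a_n),\qquad Q_n-Q_{n+1}=\tfrac12|a_n-a_{n+1}|^2,\qquad\mathsf Aa_n=(I+\mathsf N)(a_n-a_{n+1}).
\]
Let $z^j=1$ for $j<d$, and choose $z^d$ so that $y=(I+\mathsf N)z$ has $y^d=0$. With $H_j=\sum_{l=1}^j1/l$, we have $|z^d|=H_{d-1}/(2\pi)$ and $y^j=1+\mathrm iH_{j-1}/(2\pi)$ for $j<d$. Hence $|z|^2\le2d$ and $|y|^2\ge cd\log^2d$ for a universal $c>0$.

Set $a_1=\mathsf A^{-1}y$. The last coordinate of $(I+\mathsf N)a_1$ equals that of $\mathsf Aa_1$, which is zero. The range of $\mathsf N^*$ consists of all vectors with vanishing last coordinate, so some initial point $a_0$ leads to this $a_1$. Then $a_1-a_2=z$, and therefore $Q_1-Q_2\le d$, while $Q_1=\frac12y^*\mathsf A^{-1}y\ge\frac c3d\log^2d$.
\end{proof}

The diagonal blocks of $\mathsf A$ are identities, so the recursion is unchanged if real and imaginary parts are treated as separate scalar blocks. The means of the CAVI iterates obey the same recursion.

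\section{Accuracy of the Hartree state}

\begin{proof}[Proof of Theorem \ref{accuracy}]
Each $v=V^i[\mu_*]$ is $\lambda$-strongly convex. We first check that $\mu^i_*$ is a log-concave multiple of the Gaussian density with covariance $\sigma^2I$, which is the density of $G(\frac\lambda2|x|^2)$. For $T=0$ this is in \cite[Section 6]{BL}. For $T>0$, write $v=\frac\lambda2|x|^2+\hat v$ with $\hat v$ convex. The loop measure of $\frac\lambda2|x|^2$ is Gaussian. Under it, $X_t=c(t)X_0+\hat w_t$, with $c$ deterministic and $\hat w$ a Gaussian process independent of $X_0$. The ratio of the two densities at $x$ is proportional to $\E\exp(-\int_0^\beta\hat v(c(t)x+\hat w_t)\,dt)$, which is log-concave by Pr\'ekopa's theorem.

Consequently each $\mu_*^{-i}$ satisfies the Poincar\'e inequality with constant $\sigma^2$ \cite[Theorem 4.1]{BL}. Let $V_*(x)=\sum_iV^i[\mu_*](x^i)$, so that $\Gamma_*=G(V_*)$. Apply the Poincar\'e inequality to $\nabla_iV(x^i,\cdot)$, integrate over $x^i$ and sum over $i$:
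\[
\alpha^2:=\int|\nabla V-\nabla V_*|^2\,d\mu_*\le2\sigma^2J.
\]
Now apply Theorem \ref{transport} on the whole of $\R^k$ to the pair $(V_*,V)$, and put $S=\Lambda+\E B_V(Y,X)\ge\frac\lambda2\E|\xi|^2$. As in \eqref{compare},
\[
F(\Gamma_*)-f(V)+S=\E\langle\nabla V_*(X)-\nabla V(X),\xi\rangle\le\alpha\sqrt{2S/\lambda}.
\]
Maximizing over $S$ gives $F(\Gamma_*)-f(V)\le\alpha^2/(2\lambda)\le\sigma^2J/\lambda$. By \eqref{gibbs} we have $F(\Gamma_*)\ge f(V)$, so the same display also gives $S\le2\alpha^2/\lambda$.

Finally, suppose $T=0$ and $\nabla^2V\le LI$. Then $\nabla V_*$ is $L$-Lipschitz, so
\[
\langle\Psi,(h_{V_*}-f(V_*))\Psi\rangle=\Lambda+\E B_{V_*}(Y,X)\le\frac L\lambda S\le\frac{4L\sigma^2J}{\lambda^2}.
\]
By the Poincar\'e inequality, each one-block operator has spectral gap at least $1/(2\sigma^2)$. Hence $h_{V_*}-f(V_*)\ge\frac1{2\sigma^2}\sum_i(1-\gamma^i_*)$. The claim follows because $\sigma^4=1/(4\lambda)$.
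\end{proof}

\end{document}
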